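# Level sets of the solution and the R-order of the Halley method for Hammerstein equations with smooth data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Halley's method for mixed Hammerstein equations on a cube of any dimension, with $C^\infty$ kernels and right-hand side and $C^2$ nonlinearities, near a solution where the derivative is invertible. Up to an arbitrarily small power of the error, the modulus of continuity of the second derivative can be replaced by an averaged modulus, computed from the level sets of the solution. For every smooth solution and all positive smooth kernels, suitable nonlinearities attain this estimate. For Hölder exponents $p_i$, the known R-order bound $2+\min_i p_i$ becomes $\min\{3,\,2+\min_i(p_i+\lambda_i)\}$, where the $\lambda_i$ are concentration exponents of the solution. For positive kernels, this is the exact worst-case R-order if the dimension is one or the kernels and the solution are analytic. No finite differentiability of the right-hand side suffices for the bound.

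*Keywords:* Halley's method; Hammerstein equation of mixed type; R-order of convergence; Modulus of continuity; Concentration function; O-minimality

## 1. Introduction

When a solution $x^*$ of an operator equation

$$F(x)=0 \tag{1}$$

is computed by iteration, one wants to know whether the iterates converge and how fast. This paper deals with the second question for Halley's method,

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad A_n=F'(x_n)+\tfrac12F''(x_n)(y_n-x_n),\qquad x_{n+1}=x_n-A_n^{-1}F(x_n). \tag{2}$$

Put $e_n=x_n-x^*$ and $\varepsilon_n=\|e_n\|$. As in [15], the R-order of a convergent sequence is $\liminf_n|\log\varepsilon_n|^{1/n}$. When it exceeds one, it is the supremum of the exponents $\sigma$ such that $\varepsilon_n\le C\gamma^{\sigma^n}$ for some $C>0$ and $\gamma\in(0,1)$.

If $F''$ is Lipschitz continuous, the R-order at a regular solution is at least three (see [3]). Ezquerro and Hernández [9] replaced this hypothesis by

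$$\|F''(x)-F''(y)\|\le\omega(\|x-y\|).$$

They obtained R-order at least two, and at least $2+q$ if $\omega(tz)\le t^q\omega(z)$ for $t\in[0,1]$. Their motivation was the Hammerstein operator of mixed type [11],

$$[F(x)](s)=x(s)+\sum_{i=1}^m\int_Dk_i(s,t)\,\ell_i(x(t))\,dt-u(s),\qquad s\in D. \tag{3}$$

If $\ell_i''$ is $p_i$-Hölder continuous, their bound is $2+q$ with $q=\min_ip_i$. Later papers weaken the conditions for convergence (see [1,10]), but we know of no published improvement of this order.

The bound $2+q$ does not use the fact that the integral averages $\ell_i''$ over the values taken by the solution. We therefore ask: *at a given solution of a given mixed equation, how much of the roughness of each nonlinearity does Halley's method see?*

We answer this for $D=[0,1]^d$, for $C^\infty$ kernels and right-hand side, and for solutions at which $F'$ is invertible. Let $\omega_i$ be a modulus of continuity of $\ell_i''$, with $\omega_i(r)/r$ nonincreasing. Consider the weights and the concentration functions

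$$w_i(t)=\max_{s\in D}|k_i(s,t)|,\qquad Q_i(r)=\sup_{c\in\mathbb R}\int_{\{|x^*-c|\le r\}}w_i(t)\,dt,$$

and define the *averaged modulus*

$$\omega^*=\sum_{i=1}^m\omega_i^*,\qquad \omega_i^*(z)=\sup_{r\ge z}\frac zr\,\omega_i(r)\,Q_i(r). \tag{4}$$

Theorem 2.6 states that $\varepsilon_{n+1}\le C_\eta\,\varepsilon_n^{2-\eta}\,\omega^*(\varepsilon_n)$ for every $\eta>0$ and all large $n$. The critical points of $x^*$ may be degenerate, nonisolated or infinitely flat, and the $\ell_i''$ may be nowhere differentiable. Theorem 2.8 is a converse. For every smooth $x^*$, all such moduli and all positive smooth kernels, there are nonlinearities for which

$$\varepsilon_{n+1}=\varepsilon_n^{2+o(1)}\,\omega^*(\varepsilon_n)$$

from an open set of starting points. In the Hölder case, the R-order is consequently at least

$$\tau=\min\Big\{3,\ 2+\min_i(p_i+\lambda_i)\Big\},\qquad \lambda_i=\liminf_{r\to0}\frac{\log Q_i(r)}{\log r}. \tag{5}$$

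For positive kernels, $\tau$ is attained whenever these lower limits are limits, as they are if $d=1$ or the data are analytic. The smoothness hypothesis is essential: (5) can fail for $u\in C^N$, however large $N$ is.

The closest idea we know for Newton-type methods is due to Ulbrich [16]. He improves the order of semismooth Newton methods by assuming that the solution is near a point of nonsmoothness only on a small set. Here every value of $x^*$ may be such a point, so the gain must come from cancellation. The regularizing effect of integration along a path is well known (see [5]). Relations between sublevel sets and the regularity of the distribution of a polynomial or analytic function are studied in [12,14]. Our use of o-minimality is borrowed from the stationary set method of Basu, Guo, Zhang and Zorin-Kranich [2]. The passage from polynomials to smooth functions follows Yomdin [18].

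Throughout, $C(D)$ carries the max-norm, $K_if=\int_Dk_i(\cdot,t)f(t)\,dt$ and $g_i=\ell_i''$. The letter $C$ denotes positive constants independent of $n$ and of the small parameters $\varepsilon,r,z$. A set is *bounded in $C^\infty$* if the derivatives of each fixed order are uniformly bounded on it. Sequences that reach $x^*$ in finitely many steps are left aside.

## 2. Error estimates for Halley's method

We first express each error in terms of the preceding one. We then estimate the resulting integral by an averaging lemma, and finally show that the estimate is attained.

### 2.1. Recurrence relations

Let $F:C(D)\to C(D)$ be given by (3). We use the following conditions:

(H1) $u\in C^\infty(D)$ and $k_i\in C^\infty(D\times D)$, with $k_i\not\equiv0$;

(H2) $\ell_i\in C^2(\mathbb R)$, $g_i$ is bounded, and $|g_i(y)-g_i(y')|\le\omega_i(|y-y'|)$ for $y\ne y'$, where $\omega_i$ is positive and nondecreasing on $(0,\infty)$ and $\omega_i(r)/r$ is nonincreasing;

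(H3) $x^*$ solves (1) and $F'(x^*)$ is invertible.

Condition (H2) is only needed on an interval containing the range of $x^*$ in its interior, since $g_i$ can be continued by constants. It allows every positive concave modulus, and in particular $\omega_i(r)=L_ir^{p_i}$ with $L_i>0$ and $p_i\in[0,1]$. We put $r_1=1+\|x^*\|$.

**Lemma 2.1.** *For $r>0$ and $0<z\le1$:*

(a) *$Q_i$ is nondecreasing, $Q_i(3r)\le3Q_i(r)$, and $Q_i(z)\ge z/C$;*

(b) *the supremum in (4) may be restricted to $z\le r\le r_1$;*

(c) *$\omega_i(z)Q_i(z)\le\omega_i^*(z)$ and $z/C\le\omega_i^*(z)\le C\omega_i(z)$.*

**Proof.** For (a), cover an interval of length $6r$ by three of length $2r$, and cover the range of $x^*$ by at most $C/z$ intervals of length $2z$. Item (b) holds because $Q_i$ is constant on $[r_1,\infty)$ and $\omega_i(r)/r$ is nonincreasing. The lower bounds in (c) come from $r=z$ and $r=r_1$. The upper bound holds because $Q_i$ is bounded and $z\omega_i(r)/r\le\omega_i(z)$ for $r\ge z$. □

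**Lemma 2.2.** *Whenever the step (2) is defined,*

$$F'(x_n)(y_n-x^*)=\int_0^1\theta F''(x^*+\theta e_n)e_n^2\,d\theta, \tag{6}$$

$$A_ne_{n+1}=\int_0^1\theta\big[F''(x^*+\theta e_n)-F''(x_n)\big]e_n^2\,d\theta+\tfrac12F''(x_n)(y_n-x^*)e_n. \tag{7}$$

**Proof.** The left side of (6) equals $F'(x_n)e_n-F(x_n)$. So does the right side, whose integrand is the derivative of $\theta F'(x^*+\theta e_n)e_n-F(x^*+\theta e_n)$. Next,

$$A_ne_{n+1}=F'(x_n)e_n-F(x_n)+\tfrac12F''(x_n)(y_n-x_n)e_n,$$

and (7) follows on writing $y_n-x_n=(y_n-x^*)-e_n$. □

By (H3) and the Banach lemma, $F'(x_n)^{-1}$ and $A_n^{-1}$ exist and are uniformly bounded when $x_n$ is near $x^*$. Hence

$$\|y_n-x^*\|\le C\varepsilon_n^2,\qquad \varepsilon_{n+1}\le C\varepsilon_n^2, \tag{8}$$

and the method converges from every sufficiently close starting point. So far, only continuity of $u$ and $k_i$ has been used. Their smoothness enters through the next lemma.

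**Lemma 2.3.** *Assume (H1)–(H3), and let the sequence (2) converge to $x^*$. Then $\{x^*,x_1,x_2,\dots\}$ is bounded in $C^\infty$.*

**Proof.** We have $x^*=u-\sum_iK_i\ell_i(x^*)$. The equation $A_n(x_{n+1}-x_n)=-F(x_n)$ reads

$$x_{n+1}=u-\sum_iK_i\Big[\ell_i(x_n)+\big(\ell_i'(x_n)+\tfrac12g_i(x_n)(y_n-x_n)\big)(x_{n+1}-x_n)\Big].$$

The brackets are bounded in $C(D)$, uniformly in $n$. It suffices to differentiate under the integral sign. □

### 2.2. An averaging lemma and the upper estimate

We use two known results.

(T1) If $f(a,t)$ is semialgebraic, or more generally globally subanalytic, and integrable in $t$ for each $a$, then $a\mapsto\int f(a,t)\,dt$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ (see [6, Theorem 1.3] and [8]). In this structure, the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of components, and a definable function on $(0,1)$ is monotone near $0$ (see [7]).

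(T2) If $P$ is a polynomial of degree at most $N$ and $\gamma>0$, then $P(\{t\in D:|\nabla P(t)|\le\gamma\})$ can be covered by intervals of length $\gamma$ whose number depends only on $N$ and $d$ (see [18] and [19, Chapter 1]).

**Lemma 2.4.** *Let $E\subseteq D$ be a cube, let $P_0,P_1,\Phi$ be polynomials of degree at most $N$, and put*

$$M(y)=\int_E\Phi(t)\big(\mathbf 1_{\{P_0(t)\le y\}}-\mathbf 1_{\{P_1(t)\le y\}}\big)\,dt. \tag{9}$$

*For $v>0$, the sets $\{M>v\}$ and $\{M<-v\}$ are bounded, and the number of their components is bounded in terms of $N$ and $d$ only.*

**Proof.** The function $M$ vanishes for large $|y|$. The integrand, multiplied by $\mathbf 1_E$, is jointly semialgebraic in $t$, $y$, the coefficients of the polynomials and the vertices of $E$. Now apply (T1). □

The following lemma is the main step. We fix $i$ and omit it from $g_i$, $w_i$, $Q_i$, $\omega_i$ and $\omega_i^*$.

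**Lemma 2.5.** *Assume (H1)–(H3). Let $\mathcal B$ be bounded in $C^\infty$ and let $\eta>0$. There is a constant $C$ such that, if $0<\varepsilon\le1/2$ and $z_0,z_1,\phi\in\mathcal B$ satisfy*

$$\|z_0-x^*\|\le\varepsilon,\qquad\|z_1-x^*\|\le\varepsilon,\qquad|\phi|\le\varepsilon^2w,$$

*then*

$$\Big|\int_D\phi\,[g(z_1)-g(z_0)]\,dt\Big|\le C\varepsilon^{2-\eta}\omega^*(\varepsilon).$$

**Proof.** By Lemma 2.1(c), terms of size $O(\varepsilon^3)$ can be absorbed in $C\varepsilon^2\omega^*(\varepsilon)$.

*Step 1: polynomial approximation.* Fix an integer $N\ge24d/\eta$. On a cube of side $h$, a function $f\in\mathcal B$ and its Taylor polynomial $P$ of degree $N$ at the centre satisfy $|f-P|+|\nabla f-\nabla P|\le Ch^N$. We can thus divide $D$ into $J$ congruent cubes, with

$$J\le C\varepsilon^{-12d/N}\le C\varepsilon^{-\eta/2},$$

on each of which

$$|f-P|+|\nabla f-\nabla P|\le\varepsilon^{12},\qquad f\in\mathcal B. \tag{10}$$

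*Step 2: regularization of $g$.* Put

$$\tilde g(y)=\varepsilon^{-9}\int_0^{\varepsilon^9}g(y+\sigma)\,d\sigma,\qquad\Psi(y)=\int_0^{\varepsilon^9}(1-\varepsilon^{-9}\sigma)\,g(y+\sigma)\,d\sigma.$$

Both functions are $C^1$, and $\tilde g$ has the same bound and modulus as $g$. Moreover,

$$|\tilde g'|\le C\varepsilon^{-9},\qquad|\Psi|\le C\varepsilon^9,\qquad\Psi'=\tilde g-g,\qquad|\Psi'|\le\omega(\varepsilon).$$

Let $z$ be $z_0$ or $z_1$, and let $W=\phi\nabla z/(|\nabla z|^2+\varepsilon^3)$. Then

$$\phi\,\Psi'(z)=W\cdot\nabla\big(\Psi(z)\big)+\phi\,\Psi'(z)\,\frac{\varepsilon^3}{|\nabla z|^2+\varepsilon^3}.$$

Since $|W|+|\operatorname{div}W|\le C\varepsilon^{-6}$, the divergence theorem on $D$ shows that the first term has integral $O(\varepsilon^3)$. The second term is $O(\varepsilon^3)$ outside $Z=\{|\nabla z|\le\varepsilon\}$, and its absolute value is at most $\varepsilon^2\omega(\varepsilon)w$ on $Z$.

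Let $E$ be one of the cubes and let $P$ be the Taylor polynomial of $z$ there. On $Z\cap E$ we have $|\nabla P|\le2\varepsilon$ and $|P-x^*|\le2\varepsilon$. By (T2), the set $x^*(Z\cap E)$ is covered by at most $C$ intervals of length $6\varepsilon$. Hence $\int_Zw\le CJQ(\varepsilon)$, and

$$\Big|\int_D\phi\,[\tilde g(z)-g(z)]\,dt\Big|\le CJ\varepsilon^2\omega^*(\varepsilon). \tag{11}$$

*Step 3: the estimate on one cube.* On each cube $E$, replace $z_0,z_1,\phi$ by their Taylor polynomials $P_0,P_1,\Phi$. By (10) and the bound on $\tilde g'$, this changes $\int_D\phi[\tilde g(z_1)-\tilde g(z_0)]$ by $O(\varepsilon^3)$. On $E$ we have

$$|P_0-x^*|\le2\varepsilon,\qquad|P_1-x^*|\le2\varepsilon,\qquad|\Phi|\le\varepsilon^2w+\varepsilon^{12}.$$

Let $M$ be given by (9), and let $B=1+\|w\|$, so that $|M|\le B$. By Fubini's theorem,

$$\int_E\Phi\,[\tilde g(P_1)-\tilde g(P_0)]\,dt=\int_{\mathbb R}\tilde g'M\,dy=\int_0^B\Big(\int_{\{M>v\}}\tilde g'\,dy-\int_{\{M<-v\}}\tilde g'\,dy\Big)dv. \tag{12}$$

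Let $U$ be a component of $\{M>v\}$ or of $\{M<-v\}$, with length $r>0$ and midpoint $c$. Put $\rho=\max\{r,\varepsilon\}$. For $t\in E$, the part of $U$ between $P_0(t)$ and $P_1(t)$ has length at most $\min\{r,4\varepsilon\}$. It is empty unless $|x^*(t)-c|\le r/2+2\varepsilon$, and $r/2+2\varepsilon\le3\rho$. Therefore

$$vr\le\int_U|M|\,dy\le\min\{r,4\varepsilon\}\big(\varepsilon^2Q(3\rho)+\varepsilon^{12}\big),$$

so that

$$v\le\frac{4\varepsilon}{\rho}\big(3\varepsilon^2Q(\rho)+\varepsilon^{12}\big).$$

On the other hand, $\int_U\tilde g'$ is an increment of $\tilde g$, so its absolute value is at most $\min\{\omega(\rho),C\}$. We multiply these two estimates and use (4), which applies because $\rho\ge\varepsilon$. This gives

$$v\,\Big|\int_U\tilde g'\,dy\Big|\le12\varepsilon^2\omega^*(\varepsilon)+C\varepsilon^{12}\le C\varepsilon^2\omega^*(\varepsilon).$$

By Lemma 2.4, there are at most $C$ components for each $v$. Hence (12) is bounded in absolute value by

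$$C\int_0^B\min\Big\{1,\frac{\varepsilon^2\omega^*(\varepsilon)}{v}\Big\}\,dv\le C\varepsilon^3+C\varepsilon^2\omega^*(\varepsilon)\log\frac{B}{\varepsilon^3}.$$

Summing over the cubes and adding (11), we obtain the bound $CJ\varepsilon^2\omega^*(\varepsilon)\log(1/\varepsilon)$. Since $J\le C\varepsilon^{-\eta/2}$, the lemma follows. □

From now on, $\omega^*$ is again the sum in (4).

**Theorem 2.6.** *Assume (H1)–(H3), and let the Halley sequence (2) converge to $x^*$. For every $\eta>0$ there is a constant $C$ such that*

$$\varepsilon_{n+1}\le C\varepsilon_n^{2-\eta}\,\omega^*(\varepsilon_n)\qquad\text{for all large }n. \tag{13}$$

**Proof.** By (7) and (8), uniformly in $s$,

$$[A_ne_{n+1}](s)=\sum_{i=1}^m\int_0^1\theta\int_Dk_i(s,t)\,e_n^2\,\big[g_i(x^*+\theta e_n)-g_i(x_n)\big]\,dt\,d\theta+O(\varepsilon_n^3).$$

Apply Lemma 2.5 with $\varepsilon=\varepsilon_n$, $z_0=x_n$, $z_1=x^*+\theta e_n$ and $\phi=k_i(s,\cdot)e_n^2$. By Lemma 2.3, these functions form a bounded set in $C^\infty$ as $n\ge1$, $s$ and $\theta$ vary. The remainder is absorbed by Lemma 2.1(c), and the operators $A_n^{-1}$ are uniformly bounded. □

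### 2.3. Sharpness of the estimate

For the converse we assume that

(P) there is $\kappa\in(0,1]$ such that $k_i(s,t)\ge\kappa w_i(t)$ for all $i,s,t$.

This holds for all positive continuous kernels, and for all nonnegative kernels that depend only on $t$.

**Lemma 2.7.** *Let $x^*$ be continuous, and let the $k_i$ be continuous and satisfy (P). Let the functions $G_i$ be continuous, bounded, nonnegative and nonincreasing. Define*

$$g_i=\mu G_i,\qquad\ell_i(0)=\ell_i'(0)=0,\qquad u=x^*+\sum_iK_i\ell_i(x^*).$$

*For every small $\mu>0$, condition (H3) holds and there is $\delta\in(0,1/2]$ with the following property. If $0\le e_0\le\delta$, then $\varepsilon_{n+1}\le\varepsilon_n/2$, $e_{n+1}\ge\kappa\varepsilon_{n+1}/3$ and*

$$\varepsilon_{n+1}\ge\frac\kappa2\sum_{i=1}^m\int_0^1\theta\int_Dw_i\,e_n^2\,\big[g_i(x^*+\theta e_n)-g_i(x^*+e_n)\big]\,dt\,d\theta \tag{14}$$

*for all $n\ge0$.*

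**Proof.** When $\varepsilon_n\le1$, both $F'(x_n)$ and $A_n$ equal $I+O(\mu)$. For small $\mu$, their inverses are within $\kappa/2$ of $I$, and the same holds for $F'(x^*)$. Choose $\delta$ by (8) so that $\varepsilon_{n+1}\le\varepsilon_n/2$.

Let $v=\sum_iK_if_i$ with $f_i\ge0$, and put $S=\sum_i\int_Dw_if_i$. Condition (P) gives $\kappa S\le v\le S$. If $\|T-I\|\le\kappa/2$, it follows that

$$\kappa S/2\le Tv\le3S/2. \tag{15}$$

Suppose that $e_n\ge0$. Since $g_i\ge0$, the right side of (6) is such a function $v$, so $y_n\ge x^*$. Since $g_i$ is also nonincreasing, both terms on the right of (7) have the same form. Applying (15) with $T=A_n^{-1}$ gives $e_{n+1}\ge\kappa\varepsilon_{n+1}/3$. Dropping the second term from $S$ gives (14). The lemma follows by induction. □

**Theorem 2.8.** *Let $x^*\in C^\infty(D)$ be arbitrary. Let the kernels be as in (H1) and satisfy (P), and let the moduli $\omega_i$ be as in (H2). There exist $\ell_1,\dots,\ell_m$, $u$ and $\delta>0$ such that (H1)–(H3) hold and every Halley sequence with $0<x_0-x^*<\delta$ on $D$ converges to $x^*$, never reaches it, and satisfies*

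$$\varepsilon_{n+1}\ge\frac{\varepsilon_n^2\,\omega^*(\varepsilon_n)}{C\log^2\varepsilon_n},\qquad n\ge1. \tag{16}$$

*In particular, $\varepsilon_{n+1}=\varepsilon_n^{2+o(1)}\omega^*(\varepsilon_n)$.*

**Proof.** Put $r_j=2^{1-j}r_1$ for $j\ge1$. Choose levels $c_{ij}$ such that the sets $D_{ij}=\{|x^*-c_{ij}|\le r_j\}$ satisfy $\int_{D_{ij}}w_i\ge Q_i(r_j)/2$. With $|\cdot|$ denoting length, define

$$G_i(y)=\sum_{j\ge1}\frac{\omega_i(r_j)}{j^2r_j}\,\Big|[y,\infty)\cap[c_{ij}-2r_j,\,c_{ij}+2r_j]\Big|.$$

The $j$th term is at most $4\omega_i(r_1)/j^2$, so $G_i$ is continuous, bounded, nonnegative and nonincreasing. For $\sigma>0$, the cases $r_j\le\sigma$ and $r_j>\sigma$ both give

$$\frac{\omega_i(r_j)}{r_j}\min\{\sigma,4r_j\}\le4\omega_i(\sigma).$$

Thus $G_i$ has modulus $7\omega_i$. We apply Lemma 2.7 with a small $\mu\le1/7$, and then (H1)–(H3) hold.

If $\varepsilon_n\le r_j$, then on $D_{ij}$ the $j$th term alone gives

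$$G_i(x^*+\theta e_n)-G_i(x^*+e_n)\ge\frac{\omega_i(r_j)}{j^2r_j}(1-\theta)e_n.$$

All the integrands in (14) are nonnegative, so

$$\varepsilon_{n+1}\ge\frac{\kappa\mu}{24j^2}\,\big(\min_De_n\big)^3\,\frac{\omega_i(r_j)Q_i(r_j)}{r_j}. \tag{17}$$

Taking $j=1$ and using $\min e_{n+1}\ge\kappa\varepsilon_{n+1}/3$, we see by induction that $\min e_n>0$ for all $n$.

Now let $n\ge1$ and $\varepsilon_n\le r\le r_1$. Choose $j$ with $r\le r_j<2r$. Then $j\le C|\log\varepsilon_n|$ and

$$\frac{\omega_i(r_j)Q_i(r_j)}{r_j}\ge\frac{\omega_i(r)Q_i(r)}{2r}.$$

Insert this and $\min e_n\ge\kappa\varepsilon_n/3$ in (17). Taking the supremum over $r$, as Lemma 2.1(b) allows, and summing over $i$ gives (16). The last assertion follows from (13) and (16). □

## 3. On the R-order in the Hölder case

Let now $\omega_i(r)=L_ir^{p_i}$, with $L_i>0$ and $p_i\in[0,1]$. Let $\lambda_i$ and $\tau$ be as in (5), and let $\bar\lambda_i$ and $\bar\tau$ be defined in the same way with upper limits. By Lemma 2.1(a), $0\le\lambda_i\le\bar\lambda_i\le1$.

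**Corollary 3.1.** *Under (H1)–(H3), every Halley sequence converging to $x^*$ has R-order at least $\tau$. The sequences of Theorem 2.8 have R-order at most $\bar\tau$. If $\bar\tau=\tau$, these sequences satisfy $\log\varepsilon_{n+1}/\log\varepsilon_n\to\tau$, and their R-order is exactly $\tau$.*

**Proof.** Given $\eta>0$, we have $Q_i(r)\le Cr^{\lambda_i-\eta}$ on $(0,r_1]$. Hence

$$\omega_i^*(z)\le Cz\sup_{z\le r\le r_1}r^{p_i+\lambda_i-\eta-1}\le Cz^{\min\{1,\,p_i+\lambda_i\}-\eta}.$$

By (13), $\varepsilon_{n+1}\le\varepsilon_n^{\tau-3\eta}$ for large $n$.

In the other direction, $Q_i(z)\ge z^{\bar\lambda_i+\eta}$ for small $z$, so Lemma 2.1(c) gives $\omega^*(z)\ge z^{\bar\tau-2+\eta}/C$. By (16), $\varepsilon_{n+1}\ge\varepsilon_n^{\bar\tau+2\eta}$ for large $n$. Since $\eta$ is arbitrary, all the assertions follow. □

To estimate the exponents, let $\nu(t)$ be the least positive order of a derivative of $x^*$ that does not vanish at $t$. If there is none, we put $\nu(t)=\infty$ and call $t$ a *flat point*. This function is upper semicontinuous, so it attains a maximum $\nu$ on $D$.

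**Proposition 3.2.** *Let $x^*$ and $k_i\not\equiv0$ be smooth.*

(a) *We have $\lambda_i\ge1/\nu$. If $w_i>0$ on $D$, then $\bar\lambda_i\le d/\nu$. In particular, $\lambda_i=\bar\lambda_i=1/\nu$ if $w_i>0$ and either $d=1$ or $\nu=\infty$.*

(b) *If $x^*$ and $k_i$ are analytic in neighbourhoods of $D$ and $D\times D$, then $\lambda_i=\bar\lambda_i$. This number is positive if $x^*$ is not constant.*

**Proof.** (a) Let $\nu<\infty$. Each point has a convex neighbourhood in $D$ on which some directional derivative of $x^*$, of order between $1$ and $\nu$, is bounded away from zero. Recall that $|f^{(k)}|\ge1$ on an interval implies $|\{|f|\le r\}|\le C_kr^{1/k}$ (see [4]). Applying this along lines, and using Fubini's theorem and compactness, we get $Q_i(r)\le Cr^{1/\nu}$.

Next, take $t_0$ with $\nu(t_0)=\nu$. For every integer $1\le k\le\nu$, we have $|x^*(t)-x^*(t_0)|\le C|t-t_0|^k$. If $w_i>0$, this gives $Q_i(r)\ge r^{d/k}/C$ for small $r$.

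(b) The function $w_i(t)\mathbf 1_{\{|x^*(t)-c|\le r\}}$ is globally subanalytic in $(t,c,r)$. By (T1), $\log Q_i(r)/\log r$ is definable, so it has a limit at $0$. A nonconstant analytic function has no flat point, and (a) applies. □

Thus, for positive smooth kernels and $q<1$, the bound $2+q$ of [9] is the worst-case R-order at a smooth solution *if and only if that solution has a flat point*. If $u$ and the kernels are analytic, then so is $x^*$, and the bound is exceeded at every nonconstant solution satisfying (H3).

In the following examples, (P) holds and $\bar\tau=\tau$, so the stated worst-case orders are exact.

*The roughest nonlinearity need not decide the order.* Take $d=1$, $x^*=t^4$, $k_1=t^3$, $k_2=1$, $p_1=1/10$ and $p_2=1/2$. The substitution $y=t^4$ gives $\lambda_1=1$ and $\lambda_2=1/4$. The order is $2.75$, and it is decided by $\ell_2$. The bound of [9] is $2.1$.

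*The order can drop under an arbitrarily small analytic perturbation.* Take $d=4$, $m=1$, $k_1=1$, $p_1<1/2$ and $x^*=(|t|^2-\sigma)^2$. The distribution of $|t|^2$ has a density bounded by a constant times $y$, with equality on $[0,1]$. Hence $\lambda_1=1$ for $\sigma=0$ and $\lambda_1=1/2$ for $0<\sigma<1$. The corresponding orders are $3$ and $5/2+p_1$. The same kind of instability is known for oscillatory integrals [17].

Finally, we examine (H1). For $\eta=24d/N$, the proof of (13) uses only $N+1$ derivatives of $u$ and of the kernels. The next result shows that a loss of order $1/N$ is unavoidable for data of finite smoothness.

**Proposition 3.3.** *Let $N\ge1$ and $0<p<1/N$. Take $d=m=1$ and $k_1=1$. There are $u\in C^N[0,1]$, a nonlinearity satisfying (H2) with exponent $p$, and a solution $x^*$ satisfying (H3), such that $\lambda_1=\bar\lambda_1=p$ but the Halley sequence starting at $x^*+\varepsilon_0$ has R-order exactly $2+p$ for every small $\varepsilon_0>0$.*

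**Proof.** Choose $a$ with $p<a<1/N$, and put $b=2^{-1/p}$. Let $\mathcal C\subset[0,1]$ be the symmetric Cantor set whose $j$th generation consists of $2^j$ intervals of length $b^j$. Its Cantor function $\Theta$, continued by constants, is $p$-Hölder. On each gap $(\alpha,\beta)$ of $\mathcal C$, put $\Delta(y)=(y-\alpha)(\beta-y)/(\beta-\alpha)$, which lies between $\frac12\operatorname{dist}(y,\mathcal C)$ and $\operatorname{dist}(y,\mathcal C)$. Define

$$V(y)=\Theta(y)+\int_0^y\Delta(\sigma)^{a-1}\,d\sigma,\qquad0\le y\le1.$$

The integral is finite because $2b^a<1$. By self-similarity, an interval of generation $j$ contributes a constant times $b^{ja}$ to it. An interval of length $r\in(b^{j+1},b^j]$ meets at most two such intervals and three of the gaps between them, and each of these intersections contributes at most $Cr^a$. Hence $V$ is $p$-Hölder and strictly increasing.

Put $\xi=V^{-1}$ and $x^*(t)=\xi(V(1)t)$. The distribution of $x^*$ is $dV/V(1)$. Since $dV\ge d\Theta$, the function $Q_1(r)$ is comparable to $r^p$, so $\lambda_1=\bar\lambda_1=p$.

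We check that $\xi\in C^N$. Outside $V(\mathcal C)$, we have $\xi'=\Delta(\xi)^{1-a}$. Since $|\Delta^{(k)}|\le\Delta^{1-k}$ on the gaps, induction gives $|\xi^{(k)}|\le C\Delta(\xi)^{1-ka}$ for $1\le k\le N$. For $y_0\in\mathcal C$, the inequality $\Delta(\sigma)\le|\sigma-y_0|$ gives $|V(y)-V(y_0)|\ge|y-y_0|^a$. Therefore, for $t_0\in V(\mathcal C)$,

$$|\xi(t)-\xi(t_0)|\le|t-t_0|^{1/a},\qquad|\xi^{(k)}(t)|\le C|t-t_0|^{1/a-k}\quad\big(t\notin V(\mathcal C)\big).$$

As $1/a>N$, induction on $k$ shows that the derivatives of orders $1,\dots,N$ exist, vanish on $V(\mathcal C)$ and are continuous.

Apply Lemma 2.7 with $G_1=1-\Theta$. Then $u-x^*$ is constant, so $u\in C^N$, and each $e_n$ is the constant $\varepsilon_n$. By (14),

$$\varepsilon_{n+1}\ge\frac{\varepsilon_n^2}{C}\int_0^1\theta\int\big[\Theta(y+\varepsilon_n)-\Theta(y+\theta\varepsilon_n)\big]\,d\Theta(y)\,d\theta.$$

Choose $j$ with $b^j\le\varepsilon_n<b^{j-1}$, and let $\theta\le b(1-2b)$. If $y$ lies in the left child of an interval of generation $j$, then $[y+\theta\varepsilon_n,\,y+\varepsilon_n]$ contains the right child. The bracket is then at least $2^{-j-1}\ge\varepsilon_n^p/4$. The left children have total mass $1/2$, so $\varepsilon_{n+1}\ge\varepsilon_n^{2+p}/C$. The reverse estimate $\varepsilon_{n+1}\le C\varepsilon_n^{2+p}$ follows from (7) and (8). □

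**Remark.** Green's kernels do not satisfy (H1), and we do not claim (13) for them with arbitrary nonlinearities. For the power nonlinearities of the usual test problems, however, smoothness of the data is unnecessary, by an argument in the spirit of [16]. Let $u$ and $k_i\not\equiv0$ be continuous, and assume (H2) and (H3) with Hölder moduli. Suppose also that $g_i$ is differentiable outside a finite nonempty set $\Sigma$, with $|g_i'(y)|\le C\operatorname{dist}(y,\Sigma)^{p_i-1}$. If $\|z_0-x^*\|\le\varepsilon$ and $\|z_1-x^*\|\le\varepsilon$, then

$$|g_i(z_1)-g_i(z_0)|\le C\varepsilon\big(\operatorname{dist}(x^*,\Sigma)+\varepsilon\big)^{p_i-1}.$$

Splitting $D$ dyadically according to $\operatorname{dist}(x^*,\Sigma)$, we see that the integral of this bound against $w_i$ is at most $C\omega_i^*(\varepsilon)\log(1/\varepsilon)$. This replaces Lemma 2.5, so (13) and the R-order bound (5) hold for these equations as well.

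## References

[1] I.K. Argyros, H. Ren, Convergence of Halley's method under centered Lipschitz condition on the second Fréchet derivative, Rev. Anal. Numér. Théor. Approx. 42 (2013) 3–20.

[2] S. Basu, S. Guo, R. Zhang, P. Zorin-Kranich, A stationary set method for estimating oscillatory integrals, arXiv:2103.08844.

[3] V. Candela, A. Marquina, Recurrence relations for rational cubic methods I: the Halley method, Computing 44 (1990) 169–184.

[4] A. Carbery, M. Christ, J. Wright, Multidimensional van der Corput and sublevel set estimates, J. Amer. Math. Soc. 12 (1999) 981–1015.

[5] R. Catellier, M. Gubinelli, Averaging along irregular curves and regularisation of ODEs, Stochastic Process. Appl. 126 (2016) 2323–2366.

[6] R. Cluckers, D.J. Miller, Stability under integration of sums of products of real globally subanalytic functions and their logarithms, Duke Math. J. 156 (2011) 311–348.

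[7] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge Univ. Press, Cambridge, 1998.

[8] L. van den Dries, A. Macintyre, D. Marker, The elementary theory of restricted analytic fields with exponentiation, Ann. of Math. 140 (1994) 183–205.

[9] J.A. Ezquerro, M.A. Hernández, On the R-order of the Halley method, J. Math. Anal. Appl. 303 (2005) 591–601.

[10] J.A. Ezquerro, M.A. Hernández, Fewer convergence conditions for the Halley method, Z. Anal. Anwend. 25 (2006) 249–255.

[11] M. Ganesh, M.C. Joshi, Numerical solvability of Hammerstein integral equations of mixed type, IMA J. Numer. Anal. 11 (1991) 21–31.

[12] I. Glazer, Y.I. Hendel, S. Sodin, Integrability of pushforward measures by analytic maps, arXiv:2202.12446.

[14] E. Kosov, Oscillatory integrals with polynomial phase and regularity of distributions, arXiv:2511.02679.

[15] J.M. Ortega, W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.

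[16] M. Ulbrich, Semismooth Newton methods for operator equations in function spaces, SIAM J. Optim. 13 (2003) 805–841.

[17] A.N. Varchenko, Newton polyhedra and estimation of oscillating integrals, Funct. Anal. Appl. 10 (1976) 175–196.

[18] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, Math. Ann. 264 (1983) 495–515.

[19] Y. Yomdin, G. Comte, Tame Geometry with Application in Smooth Analysis, Lecture Notes in Math., vol. 1834, Springer, Berlin, 2004.
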